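# The Price of Superfluous Components in Dirichlet β-VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian variational autoencoder with too many latent coordinates can leave the extra ones at the prior and pay nothing for them. We ask what a Dirichlet VAE pays. For linear decoders and arbitrary Dirichlet encoders, we determine the smallest KL rate compatible with distortion ε, jointly in ε and the number K of simplex components. For data of fixed dimension, we obtain a closed formula with uniform error O(K). The price of a superfluous component changes form at two prior concentrations, a = 1/2 and a = 1. When ε → 0 and Kε → ∞, the usual logarithmic law fails: the rate is asymptotic to N²/ε, exponentially larger than the Gaussian rate. We characterize N for every bounded data distribution. For a ≤ 1/2, it is the mean distance from the data to their geometric median. As a consequence, the globally optimal Dirichlet β-VAE has distortion of order min{Kβ/β_c, √(β/β_c)}, where β_c is the local collapse threshold.

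## 1 Introduction

The β-VAE objective balances a reconstruction distortion against a KL rate (Kingma and Welling, 2014; Higgins et al., 2017; Alemi et al., 2018). In Gaussian models, this balance tolerates an oversized latent space. Unneeded coordinates collapse individually, so the linear model has the same optimal value at every sufficiently large latent dimension (Lucas et al., 2019; Wang and Ziyin, 2022). Dai and Wipf (2019) study this pruning for nonlinear decoders, and Ichikawa and Hukushima (2025) analyze the rate–distortion curve of the linear model. For $r$-dimensional data, distortion $\varepsilon$ costs about $\frac r2\log(1/\varepsilon)$ nats.

Dirichlet VAEs are used when the latent coordinates represent proportions, as in hyperspectral unmixing (Mantripragada and Qureshi, 2024). The number of components is then often unknown. Joo et al. (2020) report that these models avoid the component collapse seen with Gaussian latents. Wu et al. (2022) use the Dirichlet variational family for linear unmixing, and Granot et al. (2023) note its suboptimality at low noise. For the prior $\mathrm{Dir}(a\mathbf 1_K)$, data covariance $\Sigma$ and decoder variance $\sigma^2$, Doutsas and Figliuzzi (2026a) prove that *complete* collapse becomes locally stable above

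$$\beta_c=\frac{\lambda_{\max}(\Sigma)}{\sigma^2}\,\frac{Ka+1}{Ka^2\psi_1(a)},\tag{1}$$

where $\psi_1$ is the trigamma function. They extend this local analysis to other latent families in Doutsas and Figliuzzi (2026b). These results do not say whether a Dirichlet model can collapse *partially*, keeping the components it needs and discarding the others for free.

The closest precedents concern overfitted mixtures with a fixed number of components and a growing sample. There, the Dirichlet concentration decides whether redundant components are emptied or shared (Watanabe and Watanabe, 2006; Rousseau and Mengersen, 2011). A threshold at $1/2$ appears for variational topic models (Nakajima et al., 2014). Our fixed-$K$ coefficient $\min(a,1/2)$ comes from the same Stirling expansion as in those variational analyses. The uniform dependence on $K$, the second transition at $a=1$, and the wide regime appear to be new.

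We show that superfluous components are expensive. For $r$-dimensional data, the optimal rate is

$$R_K(\varepsilon)=\frac r2L+(K-1-r)\Big[\tfrac12\min(a,1)\min(L,L_0)+\min(a,\tfrac12)(L-L_0)_+\Big]+O(K),$$

where $L=\log_+\frac1{K\varepsilon}$ and $L_0=\frac4r\log K$. This gives the leading term whenever $K\varepsilon\to0$. In the opposite regime, $\varepsilon\to0$ and $K\varepsilon\to\infty$, the product $\varepsilon R_K(\varepsilon)$ converges. For $a\le1/2$,

$$\varepsilon R_K(\varepsilon)\longrightarrow\Big(\min_b\mathbb E\|Y-b\|\Big)^2 .$$

## 2 The rate–distortion function of Dirichlet β-VAEs

**Problem setup.** Let $Y\in\mathbb R^d$ be bounded and nonconstant, with covariance $\Sigma$. Some results also use the following assumption.

**(H)** $Y$ has a bounded density on an affine subspace of dimension $r\ge1$.

For example, (H) holds for noiseless mixtures of $r+1$ affinely independent endmembers with a bounded abundance density. Unless stated otherwise, $a>0$ is fixed, and constants depend only on $a$ and the law of $Y$. We write $\log_+=\max(\log,0)$.

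**Dirichlet β-VAE.** The prior is $\mathrm{Dir}(a\mathbf 1_K)$ with $K\ge2$. The encoder is $q(z\mid y)=\mathrm{Dir}(\gamma(y))$ for any measurable $\gamma$. Write $\gamma=sm$, with $s=\sum_k\gamma_k$, and let $\mathrm{KL}$ denote the divergence of this posterior from the prior. The decoder is $\mathcal N(Wz,\sigma^2I)$, where $W=[w_1,\dots,w_K]$. An offset can be absorbed into the columns.

The mean, variance and squared error of the reconstruction are

$$\mu=Wm,\qquad v=\frac1{s+1}\sum_km_k\|w_k-\mu\|^2,\qquad \delta=\|y-\mu\|^2+v .$$

The rate is $\mathsf R=\mathbb E\,\mathrm{KL}$ and the distortion is $\mathsf D=\mathbb E\,\delta$. Up to an additive constant, the negative β-ELBO satisfies

$$\mathcal L_\beta/\beta=\frac{\mathsf D}{2\tau}+\mathsf R,\qquad \tau=\beta\sigma^2 .$$

By (1), $\tau\asymp\beta/\beta_c$ uniformly in $K$. Our object of study is

$$R_K(\varepsilon)=\inf\{\mathsf R:\ \mathsf D\le\varepsilon\},$$

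where the infimum is over $W$ and $\gamma$. Throughout, put

$$\theta=\min(a,\tfrac12),\qquad\theta_0=\tfrac12\min(a,1).$$

**Precision of a single posterior.** A Gaussian posterior can have a signal-to-variance ratio that is exponential in its KL. For a Dirichlet posterior, the ratio is at most linear until the KL reaches order $K$.

**Theorem 1 (Precision bound).** *Let $\bar w=\frac1K\sum_kw_k$. For every decoder and every Dirichlet posterior,*

$$\|\mu-\bar w\|^2\le\frac{Ka+1}{K\theta}\,e^{2\kappa+2\sqrt{2\kappa}}\;v\;\mathrm{KL},\qquad\kappa=\frac{\mathrm{KL}}{(K-1)\theta}.$$

*Proof sketch.* A Dirichlet law has a single concentration parameter. Raising it sharpens all $K-1$ directions, and the KL charges for each. At nearly fixed concentration, Cauchy–Schwarz bounds the displacement of the mean. See Appendix A.2. □

**The price of each component.** With $L=\log_+\frac1{K\varepsilon}$ and $L_0=\frac4r\log K$, define

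$$\Phi_K(\varepsilon)=\frac r2L+(K-1-r)\big[\theta_0\min(L,L_0)+\theta\,(L-L_0)_+\big].\tag{2}$$

**Theorem 2 (Uniform rate–distortion formula).** *Assume (H). There is a constant $C$ such that, for all $K\ge r+1$ and all $\varepsilon>0$,*

$$|R_K(\varepsilon)-\Phi_K(\varepsilon)|\le CK .$$

*Proof sketch.* A typical observation is far from any fixed column, at distance at least of order $K^{-1/r}$ from the nearest column, and away from the affine hull of any $r$ columns. These three facts give the lower bound. For the upper bound, we place the columns on a grid and mix local interpolation weights with a uniform background. See Appendix A.3. □

The matching constructions explain the two transitions. For $a\ge1$, the background keeps a constant share of the posterior mean. For $1/2\le a<1$, its share decreases with $\varepsilon$ until it reaches $K^{-2/r}$. For $a<1/2$, its share tends to zero, so each observation eventually uses only $r+1$ columns. Even then, every unused column has a cost.

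**Wide models.** For $\alpha,g>0$, let

$$f_\alpha(g)=\log\Gamma(\alpha)-\log\Gamma(g)+(g-\alpha)\psi_0(g),$$

where $\psi_0$ is the digamma function. This is the KL divergence between unit-scale Gamma laws of shapes $g$ and $\alpha$. Put $f=f_a$ and $f^*(t)=\sup_{g>0}\{tg-f(g)\}$.

Let $\mathcal C_a$ be the set of bounded random vectors $\varphi=\varphi(Y)\in\mathbb R^d$ such that

$$\mathbb E\varphi=0,\qquad\mathbb E f^*\big(2\langle u,\varphi\rangle-\|u\|^2\big)\le0\quad\text{for all }u\in\mathbb R^d .\tag{3}$$

The expectation is well defined because $f^*(t)\ge at$. Set

$$N_a=\sup_{\varphi\in\mathcal C_a}\mathbb E\langle Y,\varphi\rangle,\qquad M=\min_b\mathbb E\|Y-b\| .$$

**Theorem 3 (Reciprocal law).** *If $\varepsilon\to0$ and $K\varepsilon\to\infty$, then $\varepsilon R_K(\varepsilon)\to N_a^2$.*

*Proof sketch.* A rate of order $1/\varepsilon=o(K)$ forces $s\approx Ka$. Rate and variance then become additive over columns. Columns can be repeated, so the limiting problem is convex in their multiplicities, and (3) is its dual constraint. See Appendix A.4. □

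The constant is always within a factor $\sqrt2$ of $M$, and often equals it.

**Proposition 1 (Value of the constant).**

1. *For every $a>0$,*
$$\frac M{\sqrt2}\le N_a\le\min\Big\{M,\ \sqrt{a\psi_1(a)/2}\;\operatorname{tr}\Sigma^{1/2}\Big\}.$$
2. *The identity $N_a=M$ holds for all bounded data distributions if and only if $a\le1/2$.*
3. *If (H) holds with $r\ge2$ and the density is spherically symmetric about a point, then $N_a=M$ for every $a$.*

The trigamma bound in part 1 comes from running many components close to collapse, where the curvature in (1) applies. For symmetric two-point data it tends to $M/\sqrt2$ as $a\to\infty$, so the universal lower constant is sharp.

One might try to avoid the reciprocal law by rescaling the prior, for instance with $a\propto1/K$. No rescaling succeeds in the infinite-width limit.

**Proposition 2 (Prior tuning).** *Write $R_{K,a}$ to display the dependence on the prior. For each fixed $0<\varepsilon<M^2$,*

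$$\liminf_{K\to\infty}\ \inf_{a>0}R_{K,a}(\varepsilon)\ge\frac{(M-\sqrt\varepsilon)^2}{2\varepsilon}.$$

**Origin of the cost.** The excess rate disappears if the same prior and decoders are used with unrestricted posteriors. Under the prior, the density of $(Kz_1,\dots,Kz_r)$ is

$$\frac{\Gamma(Ka)K^{-ra}}{\Gamma(a)^r\,\Gamma((K-r)a)}\prod_i\xi_i^{a-1}\Big(1-\frac1K\sum_i\xi_i\Big)^{(K-r)a-1}.$$

It is bounded below on $[\frac1{2r},\frac1r]^r$, uniformly in $K\ge r+1$. Under (H), let the decoder map this cube onto a region of the data subspace containing the unit neighborhood of the support. For $\varepsilon\le1$, conditioning the prior on $\|Wz-y\|^2\le\varepsilon$ then costs at most $\frac r2\log\frac1\varepsilon+C$ nats.

## 3 Consequences for the β-ELBO

Call a model *near-optimal* if $\mathcal L_\beta/\beta$ is within one nat of its infimum at the given $K$.

**Corollary 1 (Global optima far below collapse).** *Assume (H) and let $\tau\to0$.*

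1. *Uniformly in $K\ge r+1$, near-optimal models satisfy $\mathsf D\asymp\min(K\tau,\sqrt\tau)$.*
2. *For these models, $\mathsf R=\Phi_K(K\tau)+O(K)$ if $K\sqrt\tau$ stays bounded. If $K\sqrt\tau\to\infty$, then*
$$\mathsf D\sim N_a\sqrt{2\tau},\qquad\mathsf R\sim\frac{N_a}{\sqrt{2\tau}}\sim N_a\sqrt{\frac{a\psi_1(a)}{2\lambda_{\max}(\Sigma)}}\,\sqrt{\frac{\beta_c}\beta}.$$
3. *For all sufficiently small $\tau$, the unique minimizer of $\inf\mathcal L_\beta$ over $K\ge2$ is $K=r+1$.*

Thus the distortion grows in proportion to the width, up to constants, until $K\asymp\sqrt{\beta_c/\beta}$. The cost also has a use: by part 3, the unpenalized population objective identifies the number of endmembers.

**Table 1.** Gaussian and Dirichlet models with linear decoders, on $r$-dimensional data at high resolution. The Gaussian column follows from the known linear optimum (Lucas et al., 2019; Wang and Ziyin, 2022).

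| | Gaussian, any width $\ge r$ | Dirichlet, fixed $K\ge r+1$ | Dirichlet, wide regime |
|---|---|---|---|
| Rate at distortion $\varepsilon$ | $\sim\frac r2\log\frac1\varepsilon$ | $\sim\big[\frac r2+(K-1-r)\theta\big]\log\frac1\varepsilon$ | $\sim N_a^2/\varepsilon$ |
| Distortion at the optimum | $r\tau$ | $\asymp K\tau$ | $\sim N_a\sqrt{2\tau}$ |

## 4 Limitations

The results concern linear decoders, symmetric priors and the population objective. We do not analyze training dynamics or report experiments. The lower bounds apply to every Dirichlet encoder network, while the upper bounds require enough encoder capacity.

Distortion means the reconstruction term of the ELBO, with $z$ sampled. Decoding the posterior mean can be much more accurate, and is exact in our constructions.

Theorem 2 assumes an exact affine subspace, Theorem 3 assumes only bounded data, and Theorem 1 makes no assumption on the data. At the crossover $K\varepsilon\asymp1$, monotonicity and Theorems 2 and 3 give $R_K\asymp K$ for large $K$, but not the leading constant.

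## 5 Conclusion

A Dirichlet encoder with a linear decoder cannot switch off superfluous components for free. Each one adds an explicit logarithmic term to the rate. Once their number exceeds the inverse distortion, the rate follows a reciprocal law. Far below collapse, the quantity $K\sqrt{\beta/\beta_c}$ determines which regime governs the global optimum.

## A Proofs of the theoretical results

### A.1 Dirichlet preliminaries

For a posterior $\mathrm{Dir}(\gamma)$, define

$$x_k=\frac{\gamma_k}a,\qquad\rho=\frac s{Ka},\qquad J=-\frac1K\sum_k\log(Km_k),\qquad Q=\sum_k\frac{(m_k-1/K)^2}{m_k}.$$

Thus $\rho$ is the average of the $x_k$, and $Km_k=x_k/\rho$. Moreover, $J\ge0$ and

$$\frac1K\sum_k\log x_k=\log\rho-J,\qquad\frac1K\sum_k\frac1{x_k}=\frac{1+Q}\rho .\tag{4}$$

Let $\ell(x)=x-1-\log x$, $\chi(x)=\ell(1/x)$, and $\omega(t)=t^2\psi_1(t)-t$.

Recall that $\psi_1(t)=\int_0^\infty h(u)e^{-tu}du$, where $h(u)=\frac u2+\frac u2\coth\frac u2$. Two integrations by parts give

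$$\omega(t)=\tfrac12+\int_0^\infty h''(u)e^{-tu}\,du .$$

The function $h''$ is positive, since $(u\coth u)''=2(u\coth u-1)/\sinh^2u$. It is also bounded and has integral $1/2$. Hence $\omega$ is decreasing, $\frac12<\omega<1$, and $\omega(t)\le\frac12+C/t$. Define

$$\Omega_\alpha(x)=\int_1^x\frac{u-1}{u^2}\,\omega(\alpha u)\,du .$$

**Lemma 1 (Decomposition of the Dirichlet KL).**

1. *We have $f_\alpha(\alpha x)=\alpha\ell(x)+\Omega_\alpha(x)$ and*
$$\mathrm{KL}=\sum_kf(\gamma_k)-f_{Ka}(s)=KaJ+\sum_k\Omega_a(x_k)-\Omega_{Ka}(\rho).\tag{5}$$
2. *We have $\chi/2\le\Omega_\alpha\le\chi$ and $f(ax)\ge\theta(x-1)^2/x$. Uniformly in $\alpha\ge a$ and $x\ge1$, $\Omega_\alpha(x)=\frac12\log x+O(1)$.*
3. *The quantity $S=\sum_k\chi(x_k)-\chi(\rho)$ is nonnegative, and*
$$\mathrm{KL}\ \ge\ KaJ+\frac S2\ \ge\ \theta\Big[\frac{KQ}\rho+(K-1)\chi(\rho)\Big].\tag{6}$$

*Proof.* 1. Integrating $f_\alpha'(g)=(g-\alpha)\psi_1(g)$ from $\alpha$ gives the first identity. The first equality in (5) is the closed form of the Dirichlet KL. The second follows from $\sum_k\ell(x_k)-K\ell(\rho)=KJ$.

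2\. Use $\chi'(u)=(u-1)/u^2$, the bounds on $\omega$, and $\ell(x)+\chi(x)=(x-1)^2/x$.

3\. Since $\rho$ is an average, there is an index $i$ such that $\rho$ lies between $1$ and $x_i$. Both $\chi$ and $\Omega_a-\chi/2$ vanish at $1$ and increase away from $1$. For either function, the sum of its values at the $x_k$ is therefore at least its value at $\rho$. This gives $S\ge0$ and $\sum_k\Omega_a(x_k)-\Omega_a(\rho)\ge S/2$.

Because $\omega$ decreases, $\Omega_{Ka}\le\Omega_a$, which proves the first inequality in (6). Finally, $KaJ+S/2\ge\theta(KJ+S)$, and (4) gives $KJ+S=KQ/\rho+(K-1)\chi(\rho)$. □

### A.2 Proof of Theorem 1

We use the Cauchy–Schwarz argument of Chapman and Robbins (1951). Since $\bar w-\mu=\sum_k(\frac1K-m_k)(w_k-\mu)$,

$$\|\mu-\bar w\|^2\le Q\,(s+1)\,v .\tag{7}$$

Put $t=\log_+\rho$. Then $s+1\le(Ka+1)e^t$. By (6), $Q\le e^t\,\mathrm{KL}/(K\theta)$ and $t+e^{-t}-1\le\kappa$.

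Differentiation shows that $(1-e^{-t})^2\le2(t+e^{-t}-1)$ for $t\ge0$. Hence $t\le\kappa+1-e^{-t}\le\kappa+\sqrt{2\kappa}$. Substitution in (7) proves the theorem. □

### A.3 Proof of Theorem 2

The function $R_K$ is nonnegative and nonincreasing, and $\Phi_K$ vanishes for $\varepsilon\ge1/K$. We may therefore assume $K\varepsilon\le1$. Write $n=K-1-r$. Terms of order $L_0=O(\log K)$ will be absorbed into $O(K)$.

**Geometric estimates.** By (H) and boundedness, every affine subspace $F\subset\mathbb R^d$ of dimension $j<r$ satisfies

$$\mathbb P(\operatorname{dist}(Y,F)\le u)\le Cu^{r-j}.$$

To see this, first project $F$ onto the data subspace, which can only decrease the distance.

If a nonnegative variable $X$ satisfies $\mathbb P(X\le u)\le Au^b$ for all $u$, then $AX^b$ stochastically dominates a uniform variable on $[0,1]$. Thus $\mathbb E\log X\ge-(1+\log A)/b$.

Let $\Lambda(y)$ be the distance from $y$ to the union of the affine hulls of all sets of $r$ columns. Union bounds give, for every $W$,

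$$\mathbb E\log\|w_k-Y\|^2\ge-C,\qquad\mathbb E\log\min_k\|w_k-Y\|^2\ge-\frac{L_0}2-C,\qquad\mathbb E\log\Lambda\ge-C\log K .\tag{8}$$

**Constraints on the encoder.** Take any model with $\mathsf D\le\varepsilon$. By Jensen's inequality, $\mathbb E\log\delta\le\log\varepsilon$. Put $t=\log_+\rho$ and $U=\sum_km_k\|w_k-Y\|^2$. Then

$$U\le(s+1)\delta\le(a+1)Ke^t\delta .$$

The arithmetic–geometric mean inequality gives $U\ge e^{-J}\prod_k\|w_k-Y\|^{2/K}$. Also, $U\ge\min_k\|w_k-Y\|^2$. Taking logarithms and using (8),

$$\mathbb E(t+J)\ge L-C,\qquad\mathbb E\,t\ge L-\frac{L_0}2-C .\tag{9}$$

Let $I$ index the $r$ largest $x_k$, and let $x_*$ be the next largest value. The mass $m_I=\sum_{k\in I}m_k$ is at least $1/K$. Therefore

$$\frac\Lambda K\le\Big\|\sum_{k\in I}m_k(w_k-Y)\Big\|\le\|\mu-Y\|+\sqrt{(1-m_I)U}\le\sqrt\delta\,\big(1+\sqrt{Kax_*+1}\big).$$

It follows that $\Lambda^2\le CK^3\delta\max(1,x_*)$, and (8) gives

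$$\mathbb E\log_+x_*\ge L-C\log K .\tag{10}$$

**Lower bound.** Let $T=\sum_k\log_+x_k$. We claim that $S\ge T-t-K$. If $\rho\ge1$, this follows from $\chi(x)\ge\log_+x-1$ and $\chi(\rho)\le t$. If $\rho<1$, it follows from $T\le\sum_kx_k<K$ and $S\ge0$. Thus (6) yields

$$\mathrm{KL}+\frac K2\ge KaJ+\frac{T-t}2 .\tag{11}$$

By (4) and $\max_kx_k\ge\rho$, we also have

$$T\ge K(t-J),\qquad T\ge t+r\log_+x_* .\tag{12}$$

*Case $L\le L_0$.* Use $T/2\ge\theta_0K(t-J)$ and $a\ge2\theta_0$ in (11). This gives

$$\mathrm{KL}+\frac K2\ge(K\theta_0-\tfrac12)_+(t+J).$$

By (9) and $L=O(\log K)$, we obtain $\mathsf R\ge K\theta_0L-O(K)\ge\Phi_K(\varepsilon)-O(K)$.

*Case $L>L_0$ and $a\ge1/2$.* Put $\lambda=\min(2a-1,1)=4\theta_0-1$. Equations (11) and (12) give

$$\mathrm{KL}+\frac K2\ge\frac{K-1}2\,t+K(a-\tfrac12)J\ge\frac{K-1}2\big[\lambda(t+J)+(1-\lambda)t\big].$$

By (9), $\mathsf R\ge(K-1)\big[\frac L2-(\frac12-\theta_0)L_0\big]-O(K)=\Phi_K(\varepsilon)-O(K)$.

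*Case $L>L_0$ and $a<1/2$.* Split $T/2=aT+(\frac12-a)T$ and apply the two bounds in (12) to the respective terms. Then

$$\mathrm{KL}+\frac K2\ge(K-1)a\,t+(\tfrac12-a)\,r\log_+x_* .$$

By (9) and (10), $\mathsf R\ge(K-1)a(L-\frac{L_0}2)+(\frac12-a)rL-O(K)=\Phi_K(\varepsilon)-O(K)$.

**Upper bound.** We use mean-preserving interpolation on a grid, as in dual quantization (Pagès and Wilbertz, 2012).

Fix an $r$-simplex containing the data. Its edgewise subdivision of order $n_0$ has $\binom{n_0+r}r$ vertices and simplicial cells of diameter $O(1/n_0)$ (Edelsbrunner and Grayson, 2000). Take the largest $n_0\ge1$ giving at most $K$ vertices, and list these as $u_1,\dots,u_K$, with repetitions if needed. Barycentric interpolation writes $y=\sum_kp_k(y)u_k$ with at most $r+1$ nonzero weights. All these weights lie on points within $CK^{-1/r}$ of $y$.

Put $L_1=\min(L,L_0)$ and choose

$$(j,t)=\begin{cases}(0,\ L),&a\ge1,\\ (L_1/2,\ L-L_1/2),&1/2\le a<1,\\ (L-L_1/2,\ L-L_1/2),&a<1/2.\end{cases}$$

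In each case, $0\le j\le t$ and $t=L-\min(j,L_0/2)$. With $\eta=e^{-j}/2$ and $\bar u=\frac1K\sum_ku_k$, set

$$w_k=\bar u+\frac{u_k-\bar u}{1-\eta},\qquad m_k=(1-\eta)p_k(y)+\frac\eta K,\qquad\rho=C_1e^t .$$

Then $Wm=y$ and $\|w_k-u_k\|\le C\eta$. Consequently,

$$\delta\le\frac{C(K^{-2/r}+\eta)}{Ka\rho}\le\frac{e^{-L}}K=\varepsilon$$

for a sufficiently large constant $C_1\ge2$.

All $x_k$ are at least $\eta\rho\ge1$. Lemma 1 therefore gives

$$\mathrm{KL}=(Ka-\tfrac12)t+(\tfrac12-a)\sum_k\log x_k+O(K).$$

There are $n$ coordinates with $\log x_k=t-j+O(1)$. The other $r+1$ satisfy $t-j\le\log x_k\le t+\log(C_1K)$. For these, use the upper estimate when $a<1/2$. When $a\ge1/2$, use the lower estimate and $j\le L_0/2$. In both cases,

$$\mathrm{KL}\le\frac r2t+n\Big[\frac t2+(a-\tfrac12)j\Big]+O(K).$$

For each choice of $(j,t)$, the bracket equals $\theta_0L_1+\theta(L-L_1)$. Since $t\le L$, the rate is at most $\Phi_K(\varepsilon)+O(K)$. □

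### A.4 Proof of Theorem 3

The proof uses three lemmas. The first identifies $N_a$ with a minimal representation cost. The second shows that small changes of concentration give no first-order saving. The third removes a small exceptional set of observations.

A *representation* of a bounded random vector $X=X(Y)$ is a finite sum

$$X=b+\sum_j\nu_j\,g_j(Y)\,u_j,$$

where $b,u_j\in\mathbb R^d$, $\nu_j>0$, and each measurable $g_j$ takes values in a compact subset of $(0,\infty)$. Put

$$A=\sum_j\nu_j\,\mathbb Ef(g_j),\qquad B=\sum_j\nu_j\|u_j\|^2\,\mathbb Eg_j,$$

and let $P(X)$ be the infimum of $A+B$. This construction follows the idea of atomic norms and convex neural networks (Chandrasekaran et al., 2012; Bach, 2017).

**Lemma 2 (Duality).** *We have $P(Y)=2N_a$, and the supremum defining $N_a$ is attained.*

*Proof.* For $\varphi\in\mathcal C_a$, the definition of $f^*$ and (3) give

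$$2\,\mathbb E\langle gu,\varphi\rangle\le\mathbb E\big[f(g)+g\|u\|^2\big]\tag{13}$$

for every $u$ and every bounded positive $g(Y)$. Summing over a representation shows that $2N_a\le P(Y)$.

The functional $P$ is sublinear, since representations can be concatenated and their weights rescaled. Also, $P(X)\le C\,\mathbb E\|X\|$. To see this, use the signed coordinate vectors as the $u_j$, with a common weight $\nu$ and shapes $a+(\pm X_i)_+/\nu$. Since $f(g)\le Cg$ for $g\ge a$, the cost is at most $C(\nu+\mathbb E\|X\|)$. Now let $\nu\to0$.

By the Hahn–Banach theorem, some linear functional is dominated by $P$ and equals $P$ at $Y$. It is continuous for the $L^1$ norm, so it has the form $X\mapsto2\,\mathbb E\langle X,\varphi\rangle$ with $\varphi$ bounded. Since $P$ vanishes on constants, $\mathbb E\varphi=0$.

Domination also gives (13) for every finitely valued $g$. Fix a dense sequence in $(0,\infty)$. Let $g(Y)$ maximize $g\,(2\langle u,\varphi\rangle-\|u\|^2)-f(g)$ over longer and longer initial segments of this sequence. Monotone convergence yields (3). Hence $\varphi\in\mathcal C_a$ and $P(Y)=2\,\mathbb E\langle Y,\varphi\rangle\le2N_a$. □

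**Lemma 3 (Freezing the concentration).** *There are $h_0,C>0$, depending only on $a$, such that $|\log\rho|\le h_0$ implies*

$$\mathrm{KL}\ge(1-C|\log\rho|)\sum_kf(Kam_k)-\chi(\rho).$$

*Proof.* Let $F(\xi)=\Omega_a(e^\xi)$. Then $F'(\xi)=(1-e^{-\xi})\,\omega(ae^\xi)$ and $F''(0)=\omega(a)>0$. Choose $h_0\le1$ so that $F$ is convex on $[-2h_0,2h_0]$. We claim that, for $|h|\le h_0$ and all $\xi$,

$$F(\xi+h)\ge F(\xi)+h\,\omega(a)(e^\xi-1)-C|h|\,f(ae^\xi).\tag{14}$$

For $|\xi|\le h_0$, use convexity, $F'(\xi)=\omega(a)(e^\xi-1)+O(\xi^2)$, and $f(ae^\xi)\ge\theta\xi^2$. For $|\xi|>h_0$, use $|F(\xi+h)-F(\xi)|\le|h|(1+e^{1-\xi})$ and $f(ae^\xi)\ge c(1+e^\xi+e^{-\xi})$. Both lower bounds on $f$ follow from Lemma 1(2).

Sum (14) with $e^\xi=Km_k$ and $h=\log\rho$. The linear terms cancel because $\sum_k(Km_k-1)=0$. The result follows from (5), the identity $KJ=\sum_k\ell(Km_k)$, and $\Omega_{Ka}\le\chi$. □

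**Lemma 4 (Trimming).** *Suppose a model has finite rate $\mathsf R$ and distortion at most $\varepsilon$. Let $G$ be a set of observations with $\pi=\mathbb P(Y\notin G)\le1/2$. With the same decoder, there is an encoder taking values in $\gamma(G)$ for which*

$$\mathbb E\,\mathrm{KL}\le(1+5\pi)\mathsf R,\qquad\mathbb E\,v\le(1+5\pi)\varepsilon,\qquad\mathbb E\|Y-\mu\|^2\le\varepsilon+C\pi(1+\varepsilon).$$

*Here $C$ depends only on the diameter of the data.*

*Proof.* By Markov's inequality, some $y_0\in G$ in the support has $\mathrm{KL}\le5\mathsf R$ and $\delta\le5\varepsilon$. Replace $\gamma(y)$ by $\gamma(y_0)$ outside $G$. □

*Proof of Theorem 3.*

**Upper bound.** Fix a representation of $Y$. Since $Y$ is nonconstant, $B>0$. For each $j$, use $n_j=\lceil B\nu_j/\varepsilon\rceil$ identical columns equal to $b+Ka\nu_ju_j/n_j$, each with Dirichlet parameter $g_j(Y)$. This takes $O(1/\varepsilon)=o(K)$ columns.

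Place all remaining columns at $b$, and give them the common parameter $g_0(Y)$ that makes $s=Ka$. Uniformly in $Y$, we have $g_0=a+O(1/(K\varepsilon))$, which is eventually positive. Then $\mu=Y$, and

$$\mathsf D\le\frac1{Ka}\,\mathbb E\sum_km_k\|w_k-b\|^2=\sum_j\frac{\nu_j^2}{n_j}\|u_j\|^2\,\mathbb Eg_j\le\varepsilon .$$

Since $f_{Ka}(Ka)=0$ and $f(g_0)=O((K\varepsilon)^{-2})$, equation (5) gives

$$\mathsf R\le\frac{AB}\varepsilon+O(1)+O\Big(\frac1{K\varepsilon^2}\Big).$$

Hence $\limsup\varepsilon R_K(\varepsilon)\le AB\le(A+B)^2/4$. Taking the infimum over representations and using Lemma 2 bounds this limit by $N_a^2$.

**Lower bound.** It suffices to consider models with $\mathsf D\le\varepsilon$ and $\mathsf R\le C/\varepsilon$. Put $\eta=(K\varepsilon)^{-1/2}\to0$ and $G=\{\mathrm{KL}\le\eta K\}$. Then $\mathbb P(Y\notin G)\le C\eta$. By (6), $\rho\to1$ uniformly on $G$.

Apply Lemma 4, keeping $\mathsf R$ for the original rate. For the trimmed encoder, $\mathbb E\|Y-\mu\|^2\to0$, and Lemma 3 gives

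$$\mathbb E\sum_kf(Kam_k)\le(1+o(1))\,\mathsf R+o(1).$$

Since $1/K=o(\varepsilon)$, we also have

$$\frac1{Ka}\,\mathbb E\sum_km_k\|w_k\|^2=\mathbb E\,\frac{(s+1)v+\|\mu\|^2}{Ka}\le(1+o(1))\,\varepsilon .\tag{15}$$

Let $\varphi$ attain $N_a$. Apply (13) with $g=Kam_k$ and $u=\lambda w_k/(Ka)$, and sum over $k$. For every $\lambda\ge0$,

$$2\lambda\,\mathbb E\langle\mu,\varphi\rangle\le\mathbb E\sum_kf(Kam_k)+\frac{\lambda^2}{Ka}\,\mathbb E\sum_km_k\|w_k\|^2 .\tag{16}$$

Here $\mathbb E\langle\mu,\varphi\rangle\to N_a$. Taking $\lambda=N_a/\varepsilon$ yields $\varepsilon\mathsf R\ge N_a^2-o(1)$. □

### A.5 Proof of Proposition 1

Let $b$ minimize $\mathbb E\|Y-b\|$, and set $\varphi_0=(Y-b)/\|Y-b\|$ on $\{Y\ne b\}$. Optimality of $b$ gives $\|\mathbb E[\varphi_0\mathbf 1_{Y\ne b}]\|\le\mathbb P(Y=b)$. We can therefore define $\varphi_0$ on $\{Y=b\}$ so that

$$\|\varphi_0\|\le1,\qquad\mathbb E\varphi_0=0,\qquad\mathbb E\langle Y,\varphi_0\rangle=M .$$

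Lemma 1 gives $f(g)\ge a\ell(g/a)$. The conjugate of this minorant is $-a\log(1-t)$, so

$$f^*(t)\le-a\log(1-t)\qquad(t<1).\tag{17}$$

It also gives $f(g)=g+(\frac12-a)\log g+O(1)$ as $g\to\infty$. Hence $f^*(t)=\infty$ for $t>1$, and $f^*(1)=\infty$ when $a>1/2$.

**Part 1.** The variable $\langle u,\varphi_0\rangle$ is centered and lies in $[-\|u\|,\|u\|]$. A concave function lies above its chord, so

$$\mathbb E\log\big(1+\|u\|^2-\sqrt2\langle u,\varphi_0\rangle\big)\ge\tfrac12\log(1+\|u\|^4)\ge0 .\tag{18}$$

By (17), $\varphi_0/\sqrt2\in\mathcal C_a$. Thus $N_a\ge M/\sqrt2$.

Any $\varphi\in\mathcal C_a$ satisfies $2\langle u,\varphi\rangle-\|u\|^2\le1$ almost surely, simultaneously for all rational $u$. Hence $\|\varphi\|\le1$ and $\mathbb E\langle Y,\varphi\rangle=\mathbb E\langle Y-b,\varphi\rangle\le M$.

For the trigamma bound, write $Y=\mathbb EY+\sum_j\sqrt{\lambda_j}\,\zeta_je_j$ in principal components with $\lambda_j>0$. Each $\zeta_j$ is bounded, centered and of unit variance. For $c>0$ and small $\eta>0$, the choices

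$$g_j=a+\eta\zeta_j,\qquad u_j=c\eta e_j,\qquad\nu_j=\frac{\sqrt{\lambda_j}}{c\eta^2}$$

give a representation of $Y$ with a suitable offset. Since $f''(a)=\psi_1(a)$, its cost tends to $\big(\frac{\psi_1(a)}{2c}+ac\big)\operatorname{tr}\Sigma^{1/2}$ as $\eta\to0$. Minimize over $c$ and apply Lemma 2.

**Part 2.** If $a\le1/2$, Lemma 1(2) gives

$$f(ax)\ge\frac{a(x-1)^2}x\ge2a(x-1)\langle u,\varphi_0\rangle-ax\|u\|^2 .$$

Therefore $f^*(2\langle u,\varphi_0\rangle-\|u\|^2)\le2a\langle u,\varphi_0\rangle$. The right side has mean zero, so $\varphi_0\in\mathcal C_a$ and $N_a=M$.

If $a>1/2$, take any bounded nonconstant scalar $Y$. If $N_a=M$, a maximizer $\varphi$ must equal $\operatorname{sign}(Y-b)$ on $\{Y\ne b\}$. For $u=1$ or $u=-1$, the argument of $f^*$ in (3) then equals $1$ with positive probability. This contradicts $f^*(1)=\infty$.

**Part 3.** Here $b$ can be taken as the center of symmetry, and $\varphi_0$ is uniform on the unit sphere of an $r$-dimensional subspace. By (17), it suffices to show that $\mathbb E\log\|u-\varphi_0\|\ge0$ for all $u$. By projection, we may take $u$ in that subspace.

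For $r\ge2$, the function $\log\|\cdot\|$ is subharmonic on $\mathbb R^r$. Thus $u\mapsto\mathbb E\log\|u-\varphi_0\|$ is radial and subharmonic. By the sub-mean inequality, it is at least its value at the origin, which is zero. □

### A.6 Proof of Proposition 2

We first show that, for fixed $T$ and $K\to\infty$, the condition $\mathrm{KL}\le T$ forces $\rho\to1$ and $Q\to0$, uniformly in $a$ and $\gamma$.

By (6), $S\le2T$. With $i$ as in the proof of Lemma 1(3),

$$\sum_{k\ne i}\chi(x_k)\le2T,\qquad\chi(x_i)-\chi(\rho)\le2T .$$

The first inequality confines the $x_k$, $k\ne i$, to a compact subset of $(0,\infty)$ and gives $\sum_{k\ne i}(x_k-1)^2\le C_T$. Hence $\rho=1+x_i/K+o(1)$.

The second gives $x_i\le e^{2T+1}\rho$ if $\rho\ge1$, while $x_i\le\rho$ if $\rho<1$. Thus $\rho\to1$, and $\chi(x_i)$ is bounded as well. It follows that $\frac1K\sum_k1/x_k\to1$, so $Q\to0$ by (4).

Now take any sequence of models with $K\to\infty$, concentrations $a=a_K$, distortion at most $\varepsilon$, and bounded rates $\mathsf R$. Apply Lemma 4 to $G=\{\mathrm{KL}\le T_K\}$, with $T_K\to\infty$ slowly enough. For the trimmed encoders, $\rho\to1$ and $Q\to0$ uniformly, and

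$$\mathbb E\,\mathrm{KL}\le\mathsf R+o(1),\qquad\mathbb E\,v\le\varepsilon+o(1),\qquad\mathbb E\|Y-\mu\|^2\le\varepsilon+o(1).$$

If $Ka$ were bounded along a subsequence, (7) would give $\mathbb E\|\mu-\bar w\|^2\to0$. This would imply $M\le\sqrt\varepsilon$, contrary to the hypothesis. Hence $Ka\to\infty$, and (15) holds.

By (18), inequalities (13) and (16) hold for $\varphi=\varphi_0/\sqrt2$ with $f(g)$ replaced by $a\ell(g/a)$. Moreover, $a\sum_k\ell(Km_k)=KaJ\le\mathrm{KL}$. For fixed $\lambda>0$, we obtain

$$\sqrt2\,\lambda(M-\sqrt\varepsilon)\le\mathsf R+\lambda^2\varepsilon+o(1).$$

The choice $\lambda=(M-\sqrt\varepsilon)/(\sqrt2\,\varepsilon)$ proves the claim. □

### A.7 Proof of Corollary 1

**Bounded $K\sqrt\tau$.** Write $\mathsf D=K\tau e^w$. Comparing with models of distortion at most $K\tau$ and using Theorem 2 gives

$$\frac K2e^w+\mathsf R\le\Phi_K(K\tau)+CK,\qquad\mathsf R\ge\Phi_K(\mathsf D)-CK .\tag{19}$$

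As a function of $L$, the expression (2) has slopes in $[(K-1)\theta_0,K/2]$. If $w>0$, (19) therefore gives $e^w-w\le C$. If $w<0$, it gives $(K-1)\theta_0\big(|w|-\log_+(K^2\tau)\big)\le CK$. Thus $w=O(1)$, and (19) yields $\mathsf R=\Phi_K(K\tau)+O(K)$.

**Diverging $K\sqrt\tau$.** By Proposition 1, $N_a>0$. Theorem 3 at $\varepsilon=N_a\sqrt{2\tau}$ gives

$$\frac{\mathsf D}{2\tau}+\mathsf R\le(1+o(1))\,N_a\sqrt{2/\tau}.\tag{20}$$

Hence $\mathsf D=O(\sqrt\tau)$. Also, $\mathsf D\ge c\sqrt\tau$ for a small enough $c>0$, since otherwise $\mathsf R\ge R_K(c\sqrt\tau)\sim N_a^2/(c\sqrt\tau)$ would contradict (20).

Theorem 3 now applies at $\varepsilon=\mathsf D$ and gives $\mathsf R\,\mathsf D\ge N_a^2-o(1)$. So (20) is asymptotically an equality in the arithmetic–geometric mean inequality. Both terms on its left are therefore asymptotic to $N_a/\sqrt{2\tau}$. Together with (1), this proves part 2. Part 1 follows because every sequence has a subsequence in one of the two regimes.

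**Selection of $K$.** Let $\mathcal V_K=\inf\mathcal L_\beta/\beta$. Parts 1 and 2 give $\mathcal V_{r+1}=\frac r2\log\frac1\tau+O(1)$. There are three other ranges.

- If $K\le r$, reconstructions lie in an affine subspace of dimension less than $r$. Hence $\mathcal V_K\ge\lambda_r(\Sigma)/(2\tau)$, where $\lambda_r(\Sigma)>0$ is the $r$-th largest eigenvalue.
- If $r+2\le K\le\tau^{-1/4}$, then $K-1-r\ge K/(r+2)$, and $L\ge\frac12\log\frac1\tau$ at $\varepsilon=K\tau$. Part 2 gives
$$\mathcal V_K\ge\frac r2\log\frac1\tau+K\Big(\frac{\theta_0}{2(r+2)}\log\frac1\tau-C\Big).$$
- If $K>\tau^{-1/4}$, part 1 gives $\mathcal V_K\ge c\,\tau^{-1/4}-1$.

Each bound exceeds $\mathcal V_{r+1}$ for small $\tau$, uniformly over its range. □
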